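\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Optimal classical simulation of density matrix exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density matrix exponentiation underlies quantum principal component analysis and, for pure states, amplitude amplification. We determine the classical cost of simulating it when one can read entries of the density matrices and sample from their diagonals. Consider a circuit of $T$ unit-time exponentials of density matrices of rank at most $r$, interleaved with arbitrary reversible and diagonal gates. We sample its output to constant error in time $\tO(T^2\min\{r,\sqrt T\})$, and we prove a matching lower bound. Hence no arrangement of classical gates and reflections about samplable states yields more than a quadratic speedup, and the exact exponent for mixed states is $5/2$. For a single density matrix of any rank and sparsity, we sample the state at time $t$ to error $\epsilon$ in time $\tO(t^2/\epsilon)$. Up to logarithmic factors, this is the number of copies consumed by the optimal quantum protocol.
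\end{abstract}

\section{Introduction}

A quantum computer can use a state $\rho$ as a Hamiltonian. Lloyd, Mohseni and Rebentrost implement $e^{\ii\rho t}$ to error $\epsilon$ from $O(t^2/\epsilon)$ copies of $\rho$~\cite{LMR14}, and no protocol uses asymptotically fewer~\cite{KLL17}. When $\rho$ is pure, the exponential is the reflection of amplitude amplification~\cite{BHMT02}. Sequences of such gates, with classical oracles between them, therefore describe many quantum algorithms for search, optimization and machine learning.

Rudi, Wossnig, Ciliberto, Rocchetto, Pontil and Severini~\cite{RWC20} found a classical counterpart of this primitive. If the diagonal of $\rho$ can be sampled and its rows are sparse, the Nystr\"om method approximates the evolution efficiently. Their work raises the question of how much quantum advantage survives such sampling assumptions. They also asked whether their conditions are met by Hamiltonians of physical interest.

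In this paper we find the classical cost up to logarithmic factors, without any sparsity assumption. We do so for one exponential and for whole circuits, in which the Hamiltonian changes at every step and gates of full rank act between the steps.

\subsection{Results}

Let $N=2^n$. The input model has three parts.
\begin{enumerate}
\item A positive semidefinite (PSD) matrix $H\in\mathbb C^{N\times N}$ is \emph{accessible} if we know $\Tr H$, can read any entry, and can draw an index $j$ with probability $H_{jj}/\Tr H$. The row-searchability condition of~\cite{RWC20} provides these samples.
\item A unit vector $\psi$ is \emph{accessible} if we can read any entry and draw $j$ with probability $|\psi_j|^2$.
\item A \emph{classical gate} is a unitary with $Ge_j=\gamma_je_{\pi(j)}$, where we can compute the phases $\gamma_j$, the permutation $\pi$ and its inverse.
\end{enumerate}
A \emph{circuit of length $T$ and rank $r$} is a product
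\begin{equation}\label{eq:circuit}
U=e^{\ii\theta_T\rho_T}G_T\cdots e^{\ii\theta_1\rho_1}G_1,\qquad \theta_a\in[-1,1],
\end{equation}
where the $G_a$ are classical gates and the $\rho_a$ are accessible density matrices of rank at most $r$. The value $r=N$ is allowed. Initial states are always accessible.

\begin{theorem}[Informal statement of the main result]\label{th:inf1}
The output of a circuit of length $T$ and rank $r$ can be sampled classically, to any constant error, in time $\tO(T^2\min\{r,\sqrt T\})$. Its output vector can be approximated in Euclidean norm in the same time. For every $r$, the bound for sampling is optimal up to logarithmic factors.
\end{theorem}

A Hamiltonian that does not change is easier, whatever its rank.

\begin{theorem}[Informal]\label{th:inf2}
Let $H$ be accessible and $\tau=t\Tr H\ge1$. The state $e^{\ii Ht}\psi$ can be sampled to error $\epsilon$ in time $\tO(\tau^2/\epsilon)$. It can be approximated to Euclidean error $\epsilon$ in time $\tO(\tau^2/\epsilon^2)$, which is optimal up to logarithmic factors even for a single amplitude.
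\end{theorem}

The difficulty in Theorem~\ref{th:inf1} is already present for $r=1$. A circuit can amplify a set of indices of weight $T^{-2}$, so about $T^2$ indices must be sampled. Following each of them through all the gates would cost $T^3$. We attach to every dyadic time interval a score that measures how far the gates of the interval move each basis vector. The scores of an interval of length $k$ sum to $O(k)$, and they are at most twice the sum of the scores of its halves. This lets us discard most samples after a short time. Unitarity then makes the sampling errors telescope. Mixed states are handled by an unbiased version of the Nystr\"om approximation.

For Theorem~\ref{th:inf2} we split the spectrum into dyadic bands. On each band, real-time evolution is a product of low-degree polynomials in an imaginary-time evolution, and randomized coordinate descent estimates imaginary-time evolution without bias.

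\subsection{Applications and outlook}

The case $r=1$ limits a whole family of quantum algorithms. Any algorithm made of classical gates and reflections about accessible states can be simulated with quadratic overhead in running time. The oracles, the states and the angles may all change from step to step. Examples are Grover search, amplitude amplification from an accessible state, and QAOA with a Grover mixer~\cite{BE20} built on such a state.

For sample-based simulation the theorems give a dichotomy. With one density matrix, classical time matches the quantum copy complexity. With $T$ different mixed states, $O(T^2)$ copies still suffice at constant error, whereas the classical cost is $T^{5/2}$ up to logarithms. As in~\cite{RWC20}, this compares two ways of supplying the input. It says nothing about a state that is available only as a physical system.

The circuit theorem also covers a diagonal Hamiltonian perturbed by a dense term of bounded trace. This includes a particle in a separable potential and an Ising cost function with a projector as driver. The latter has exponentially large Frobenius norm, even after subtracting a multiple of the identity.

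We do not determine the optimal dependence on $\epsilon$ for sampling, or the exponent for estimating just one amplitude of a circuit of unbounded rank.

\subsection{Related work}

\subsubsection{Classical and quantum approximation of matrix exponentials}

The running time stated in~\cite{RWC20} for PSD matrices is $\tO(s\tau^2/\epsilon^2)$. Here $s$ is the row sparsity, which is $2^n$ for a dense matrix. Dense Hamiltonians have been treated under \emph{sampling and query access}, which provides entries, row norms, and length-squared samples of rows and within rows. For $\norm H\le1$, Bakshi and Tang~\cite{BT24}, improving on~\cite{CGL22}, obtain time $\tO(t^{11}\norm H_F^4/\epsilon^2)$. For a density matrix of constant norm this is $\tO(t^{11}/\epsilon^2)$.

Chakrabarti, Herman, Kim and Ozgul~\cite{CHKO26} show that the fourth power of $\norm H_F$ is necessary. This agrees with Theorem~\ref{th:inf2}, since a projector has $(\Tr H)^2=\norm H_F^4$. Our circuit lower bound uses the same Fourier sampling argument as theirs, which goes back to~\cite{AA18}. The additional factor $\min\{r,\sqrt T\}$ comes from hiding each input bit inside a density matrix.

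These simulation results concern one fixed Hamiltonian. Accessible states and classical gates were studied by Van den Nest~\cite{VdN11}, who calls them computationally tractable and basis-preserving. For Grover-mixer QAOA, Chemodanov~\cite{Che26} observes that $T$ rounds raise no probability by more than a factor $(2T+1)^2$, and uses this to sample at fixed depth. We know of no earlier quadratic-time simulation of general circuits of reflections.

\subsubsection{Randomized numerical linear algebra and Nystr\"om methods}

Several of our ingredients adapt known ideas. The residual estimate for the Nystr\"om method~\cite{WS01} is in the style of the analysis of randomly pivoted Cholesky~\cite{CETW25}. Recursive computation of sampling scores appears in~\cite{MM17}, and estimation of scores by random projections in~\cite{SS11}. Dyadic splitting of a sum over the past is standard for Volterra equations~\cite{HLS85}, and unbiased sparsification of iterates is the basis of~\cite{LW17}.

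Randomized coordinate descent~\cite{LL10} and related methods were used for dequantization in~\cite{GST22,SM22}, and sketched Chebyshev recurrences in~\cite{BT24}. That an unbiased error affects an output distribution only at second order is known from~\cite{Cam17,SRP21}.

\subsection{Organization}

Section~\ref{sec:pre} fixes conventions and Section~\ref{sec:sk} develops the sampling tools. Sections~\ref{sec:psd} and~\ref{sec:circ} give the two algorithms and can be read independently. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:app} derives the applications.

\section{Preliminaries}\label{sec:pre}

We write $e_j$ for the standard basis vectors and $\norm\cdot$ for the Euclidean and spectral norms. The Frobenius and trace norms are $\norm\cdot_F$ and $\norm\cdot_1$. For a random vector, $\Var x=\E\norm{x-\E x}^2$. Inequalities between functions of an index hold pointwise, and $C$ denotes an absolute constant that may change between occurrences. If $\rho$ is PSD, Cauchy--Schwarz gives
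\begin{equation}\label{eq:cs}
|(\rho y)_j|^2\le\rho_{jj}\;y^*\rho y .
\end{equation}

Each input operation, each exact arithmetic operation or elementary function, and each draw from a standard scalar distribution has unit cost. The notation $\tO$ hides factors polynomial in $n$ and in the logarithms of $T$, $\tau$ and the inverse error.

A \emph{strong simulation} of a unit vector $v$ to error $\epsilon$ returns a description of a vector $\widehat v$ such that $\norm{\widehat v-v}\le\epsilon$ with probability at least $9/10$. Any chosen entry of $\widehat v$ must be computable within the stated time. A \emph{weak simulation} returns an index whose law is within total variation distance $\epsilon$ of $(|v_j|^2)_j$.

\section{From diagonal sampling to unbiased sketches}\label{sec:sk}

A \emph{Poisson sample} of intensity $\mu\in[0,\infty)^N$ contains each index $j$ independently $N_j\sim\mathrm{Poisson}(\mu_j)$ times. Taking independent unions adds intensities. Keeping each point $j$ independently with probability $\alpha_j$, which is called thinning, multiplies the intensity by $\alpha$.

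The \emph{sampling matrix} of the sample is $D=\mathrm{diag}(N_j/\mu_j)$. Coordinates of intensity zero will always be annihilated by the adjacent matrices, and we ignore them. Let $D'$ be the sampling matrix obtained by thinning with constant probability $q$. Then $\E D=I$ and $\E[D'\mid D]=D$, and for fixed $X$ and $x$,
\begin{equation}\label{eq:var}
\E\norm{X(D-I)x}^2=\sum_j\frac{\norm{Xe_j}^2|x_j|^2}{\mu_j},\qquad
\E\norm{X(D'-D)x}^2\le\sum_j\frac{\norm{Xe_j}^2|x_j|^2}{q\mu_j}.
\end{equation}

Let $\rho$ be a density matrix and $1/q$ an integer. Choose $k$ uniformly in $\{0,\dots,1/q-1\}$ and draw $k$ independent \emph{landmarks} from the diagonal of $\rho$. Let $P$ project onto the span of the vectors $\rho^{1/2}e_i$ with $i$ a landmark. The Nystr\"om approximation is $\widetilde\rho=\rho^{1/2}P\rho^{1/2}$, and it depends only on the landmark columns of $\rho$. Put $R=\rho-\widetilde\rho$. The \emph{Nystr\"om sketch of $\rho$ on $D$} is
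\[
B=\widetilde\rho D+RD'=\rho D+R(D'-D).
\]

\begin{lemma}\label{lem:nys}
We have $\E\norm{Re_j}^2\le q\rho_{jj}$ and $\E[B\mid D]=\rho D$. For fixed $x$ we can write $Bx=\rho y$, with $y$ supported on the landmarks and the points of $D'$, and
\[
\E\norm{(B-\rho D)x}^2\le\sum_j\frac{\rho_{jj}|x_j|^2}{\mu_j},\qquad
\E\,y^*\rho y\le2\norm x^2+2\sum_j\frac{\rho_{jj}|x_j|^2}{q\mu_j}.
\]
\end{lemma}

\begin{proof}
Let $R^{(k)}$ be the residual after $k$ landmarks, so that $0\preceq R^{(k)}\preceq\rho$. A further landmark $i$ lowers the $j$-th diagonal entry by $|R^{(k)}_{ij}|^2/R^{(k)}_{ii}$, read as zero if $R^{(k)}_{ii}=0$. Since $i$ has probability $\rho_{ii}\ge R^{(k)}_{ii}$, the expected decrease is at least $\E\norm{R^{(k)}e_j}^2$. The decreases sum to at most $\rho_{jj}$. Averaging over $k$ proves the first claim, and \eqref{eq:var} gives the variance bound.

We can choose $y$ with the stated support and $\rho^{1/2}y=P\rho^{1/2}Dx+(I-P)\rho^{1/2}D'x$. Then $y^*\rho y\le\norm{\rho^{1/2}Dx}^2+\norm{\rho^{1/2}D'x}^2$, and \eqref{eq:var} applies again.
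\end{proof}

The next lemma turns a nearly unbiased estimate into a weak simulation.

\begin{lemma}\label{lem:weak}
Let $\norm v=1$ and $0<\eta\le1/2$. Suppose that $\norm{\E\widehat v-v}\le\eta$ and $\E\norm{\widehat v-v}^2\le\eta$. Draw a Poisson sample of intensity $4\log(1/\eta)|\widehat v_j|^2$ and return a uniformly random point of it, or any index if it is empty. This is a weak simulation of $v$ to error $O(\eta)$.
\end{lemma}

\begin{proof}
The sample is empty with probability at most $\eta+\Pr[\norm{\widehat v}<1/2]\le5\eta$. Given $\widehat v$ and a nonempty sample, the output has law $|\widehat v_j|^2/\norm{\widehat v}^2$. With $u=\widehat v-v$,
\[
\sum_j\left|\frac{|\widehat v_j|^2}{\norm{\widehat v}^2}-|v_j|^2-2\,\mathrm{Re}(\bar v_ju_j)+2|v_j|^2\,\mathrm{Re}(v^*u)\right|\le C\norm u^2 .
\]
For $\norm u\le1/4$ this follows by expanding the quotient. Otherwise the left side is at most $2+4\norm u$. Now take expectations. The terms linear in $u$ contribute at most $4\norm{\E u}$.
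\end{proof}

\section{Algorithm for a PSD Hamiltonian}\label{sec:psd}

Put $\rho=H/\Tr H$, so that the target is $e^{\ii\tau\rho}\psi$. A \emph{noisy oracle} for a vector $v$ is a procedure $V$ that, on input $j$, returns a fresh random number $V(j)$ with mean $v_j$. Its \emph{size} is $\sigma(V)=\sum_j\E|V(j)|^2$. The algorithm is built from three nested routines.

\paragraph{Smoothing.} Given $\gamma$ and $k$, start from $y_0=0$. For $s=0,\dots,k-1$, draw $j$ from the diagonal of $\rho$ and set
\[
y_{s+1}=y_s+\frac{\gamma}{\rho_{jj}}\bigl(V(j)-(\rho y_s)_j\bigr)e_j .
\]
The result $\mathcal S(v)=\rho y_k$ estimates $Qv$, where $Q=I-(I-\gamma\rho)^k$.

\paragraph{Filtering.} Call a polynomial $p$ \emph{admissible} if it has degree at most $\ell$, $p(0)=0$, and $|p|\le1$ on $[0,1]$. Write $p(x)=\sum_ic_i\mathsf T_i(2x-1)$ in the Chebyshev basis, so that $|c_i|\le2$. Using fresh smoothings, form
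\[
u_0=v,\qquad u_1=2\mathcal S(u_0)-u_0,\qquad u_{i+1}=4\mathcal S(u_i)-2u_i-u_{i-1}.
\]
Inductively $u_i=(-1)^iv+\rho y^{(i)}$ with $y^{(i)}$ known. Thus $V_i(j)=(-1)^iV(j)+(\rho y^{(i)})_j$ is a noisy oracle for $u_i$, and it is the one used in $\mathcal S(u_i)$. The output is $\sum_ic_iu_i$. The coefficient of $v$ in it is $p(0)=0$, so it equals $\rho y$ for a known $y$ with at most $\ell k$ nonzero entries.

\paragraph{Chaining.} To apply admissible polynomials $p_1,\dots,p_g$ in turn, start from the exact oracle for $v_0=\psi$. At stage $i$, run $M$ independent filters with $p_i$ on the current oracle, and let $v_i$ be the mean of their outputs. The new oracle picks one of the $M$ outputs at random and evaluates it at $j$. A call therefore costs $O(\ell k)$, however large $M$ is.

\medskip
Lemma~\ref{lem:bands} below approximates $e^{\ii\tau\rho}-I$ by a short sum of products of admissible polynomials. The algorithm runs one chain for each product and adds the results to $\psi$. Its guarantees, which are the upper bounds of Theorem~\ref{th:inf2}, are as follows.

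\begin{theorem}[Simulation of an accessible PSD Hamiltonian]\label{th:psd}
Let $\tau=t\Tr H\ge1$ and $0<\eta\le1/2$. In time $\tO(\tau^2/\eta)$ the algorithm finds $y$ with $\tO(\tau/\eta)$ nonzero entries such that $\widehat\psi=\psi+\rho y$ satisfies
\[
\norm{\E\widehat\psi-e^{\ii Ht}\psi}\le\eta,\qquad\E\norm{\widehat\psi-e^{\ii Ht}\psi}^2\le\eta .
\]
Strong simulation to error $\epsilon$ takes time $\tO(\tau^2/\epsilon^2)$, and weak simulation takes expected time $\tO(\tau^2/\epsilon)$.
\end{theorem}

The first three lemmas analyze the routines, and the fourth supplies the polynomials.

\begin{lemma}\label{lem:smooth}
If $h=\gamma(1+\log k)\le1/2$, then $\E\mathcal S(v)=Qv$, $\Var\mathcal S(v)\le2h\sigma(V)$, and $\E\,y_k^*\rho y_k\le2\gamma k\sigma(V)$.
\end{lemma}

\begin{proof}
Put $x_s=\rho^{1/2}y_s$. Then $x_{s+1}=(I-\gamma\rho)x_s+\gamma\rho^{1/2}v+\gamma\nu_s$ with martingale differences $\nu_s$. In particular $v-\E\rho y_s=(I-\gamma\rho)^sv$, which gives the mean. Since $\norm{\rho^{1/2}e_j}^2=\rho_{jj}$,
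\[
\E\norm{\nu_s}^2\le\sum_j\E|V(j)-(\rho y_s)_j|^2=\sigma(V)-\norm v^2+\E\norm{v-\rho y_s}^2\le\sigma(V)+\Var(\rho y_s).
\]
On $[0,1]$ we have $x(1-\gamma x)^{2u}\le1/(\gamma(2u+1))$. Hence $\Theta=\max_{s\le k}\Var(\rho y_s)$ satisfies
\[
\Theta\le\gamma^2\sum_{u<k}\norm{\rho^{1/2}(I-\gamma\rho)^u}^2\,(\sigma(V)+\Theta)\le h(\sigma(V)+\Theta),
\]
and so $\Theta\le2h\sigma(V)$. Finally $\Var x_k\le2\gamma^2k\sigma(V)\le\gamma k\sigma(V)$, and $\norm{\E x_k}^2\le\gamma k\norm v^2$ because $Q^2\preceq Q\preceq\gamma k\rho$.
\end{proof}

\begin{lemma}\label{lem:filter}
If $h\le1/(512\ell^5)$, the output $\rho y$ of a filter has mean $p(Q)v$ and variance at most $\sigma(V)/2$. Moreover $\E\,y^*\rho y\le\mathrm{poly}(\ell)\,\gamma k\sigma(V)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:smooth}, $\E u_i=\mathsf T_i(2Q-I)v$, which has norm at most $\norm v$. With $\Theta=\max_i\Var u_i$ we get
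\[
\E\sigma(V_i)=\sigma(V)-\norm v^2+\E\norm{u_i}^2\le\sigma(V)+\Theta .
\]
Each step of the recurrence thus adds a martingale difference of variance at most $32h(\sigma(V)+\Theta)$. It is propagated by a Chebyshev polynomial of the second kind in $2Q-I$, whose norm is at most $\ell$. So $\Theta\le32\ell^3h(\sigma(V)+\Theta)$, and therefore $\Theta\le64\ell^3h\sigma(V)$. The output has variance at most $(2\ell)^2\Theta\le\sigma(V)/2$.

The vector $y$ is a combination of the $\ell$ vectors found by smoothing, with coefficients $O(\ell^2)$. The last claim follows from Lemma~\ref{lem:smooth}.
\end{proof}

\begin{lemma}\label{lem:chain}
If in addition $M\ge2g$, then $\E v_g=p_g(Q)\cdots p_1(Q)\psi$ and $\Var v_g\le2g/M$. Every oracle in the chain has expected size at most $4$.
\end{lemma}

\begin{proof}
The mean follows from Lemma~\ref{lem:filter}. Let $s_i$ be the expected size of the oracle for $v_i$. For $i\ge1$ this is the second moment of one filter output. Since $\norm{p_i(Q)}\le1$, the same lemma gives
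\[
\Var v_{i+1}\le\Var v_i+\frac{s_i}{2M},\qquad s_{i+1}\le1+\Var v_i+\frac{s_i}2 .
\]
By induction, $\Var v_i\le2i/M\le1$ and $s_i\le4$.
\end{proof}

\begin{lemma}\label{lem:bands}
There is $\ell=O(\log^2(2\tau/\eta))$ such that the following holds for every integer $1/\gamma\ge2$. Put $b_*=\lceil\log_2\tau\rceil$, $k_b=2^b/\gamma$ and $z_b=(1-\gamma x)^{k_b}$. On $[0,1]$, the function $e^{\ii\tau x}-1$ is within $\eta$ of a sum of $2b_*+1$ terms
\[
c\prod_{i=1}^gp_i(1-z_b),\qquad |c|\le2,\quad 0\le b\le b_*,\quad 1\le g\le2^{b_*-b}+1 .
\]
The $p_i$ are admissible and can be computed in time $\tO(1)$.
\end{lemma}

\begin{proof}
Consider functions on $[0,1]$ that satisfy the Gevrey bounds $\sup|F^{(l)}|\le C^{l+1}(l!)^2$ for all $l$. This class contains the usual cutoffs built from $e^{-1/x}$, and it is closed under products and analytic substitutions. Fix in it a nondecreasing $\chi$ equal to $0$ on $[0,1/8]$ and to $1$ on $[1/4,1]$. Then $\phi(z)=\chi(z)-\chi(z^2)$ takes values in $[0,1]$ and is supported in $[1/8,1/2]$. Fix also in the class a function $\phi_1$ with values in $[0,1]$, equal to $1$ on $[1/8,1/2]$ and supported in $[1/16,3/4]$. Define
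\[
E_b(z)=\exp\bigl(\ii\tau2^{-b_*}k_b(1-z^{1/k_b})\bigr),\qquad\text{so that}\qquad E_b(z_b)^{2^{b_*-b}}=e^{\ii\tau x}.
\]
Since $z_{b+1}=z_b^2$ and $z_0\ge1/4$, we have $1=\sum_{b<b_*}\phi(z_b)+\chi(z_{b_*})$. Therefore
\[
e^{\ii\tau x}-1=\sum_{b<b_*}\Bigl(\phi(z_b)\,(\phi_1E_b)(z_b)^{2^{b_*-b}}-\phi(z_b)\Bigr)+2\cdot\frac{\chi(z_{b_*})(E_{b_*}(z_{b_*})-1)}2 .
\]

The factors $\phi$, $\phi_1E_b$ and $\chi(E_{b_*}-1)/2$ are bounded by $1$ and vanish at $z=1$. On the disc $|z-1|\le31/32$, the function $E_b$ is holomorphic and bounded by an absolute constant, because $|k(1-z^{1/k})|\le|\log z|e^{|\log z|}$. By Cauchy's estimates on $[1/16,1]$, all factors satisfy the Gevrey bounds with one absolute constant.

Jackson's theorem states that, for $\ell\ge2l$, some polynomial of degree $\ell$ approximates $F$ within $(C/\ell)^l\sup|F^{(l)}|$. Taking $l$ to be a small multiple of $\sqrt\ell$ gives error $e^{-\Omega(\sqrt\ell)}$. Interpolation at Chebyshev nodes loses only a factor $O(\log\ell)$, so it also has error $\xi=e^{-\Omega(\sqrt\ell)}$. Subtract the value of the interpolant at $z=1$ and divide by $1+2\xi$. The result is an admissible polynomial in $1-z$ within $4\xi$ of the factor. There are $O(\tau)$ factors in all, so the total error is $O(\tau\xi)\le\eta$.
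\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:psd}]
Choose an integer $1/\gamma=\tO(1)$ with $\gamma(1+\log k_{b_*})\le1/(512\ell^5)$. For each term of Lemma~\ref{lem:bands}, run an independent chain with $k=k_b$ and $M=\lceil16g(2b_*+1)/\eta\rceil$. The bias is at most $\eta$, and by Lemma~\ref{lem:chain} the total variance is at most $\eta/2$. This proves the two estimates. Strong simulation follows from Markov's inequality with $\eta=\epsilon^2/10$.

Every chain has $gk=\tO(\tau)$. A filter costs $\tO(k^2)$, including its oracle calls. So a chain costs $\tO(gMk^2)=\tO(\tau^2/\eta)$, and its last stage uses $M\ell k=\tO(\tau/\eta)$ columns.

For weak simulation, compute the seminorm $(y'^*\rho y')^{1/2}$ of every filter output $\rho y'$ in the last stages, at cost $\tO(k^2)$ each. The triangle inequality gives a known bound $\beta\ge y^*\rho y$, and $\E\beta=\tO(\tau)$ by Lemmas~\ref{lem:filter} and~\ref{lem:chain}. By \eqref{eq:cs}, $|\widehat\psi_j|^2\le2|\psi_j|^2+2\beta\rho_{jj}$. We therefore obtain the sample of Lemma~\ref{lem:weak} by thinning an expected $\tO(\tau)$ points, each at cost $\tO(\tau/\eta)$. Take $\eta$ to be a small multiple of $\epsilon$.
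\end{proof}

\section{Algorithm for circuits}\label{sec:circ}

We now simulate \eqref{eq:circuit}. By padding, assume that $T=2^L$ with $L\ge2$ and that $r$ is a power of two. For $0<\eta\le1/2$ and a large constant $C_0$, let $m$ be the least power of four above $C_0L^4T/\eta$. Put
\[
d=\min\{r,\sqrt m\},\qquad q=d/m,\qquad\vartheta=L^3T/m .
\]
All Nystr\"om sketches use this $q$, with fresh landmarks and a fresh thinning.

\paragraph{Classical gates.} Let $\Gamma_a=G_a\cdots G_1$. Replacing $\rho_a$ by $\Gamma_a^*\rho_a\Gamma_a$ turns the circuit into $\Gamma_TU_T\cdots U_1$ with $U_a=e^{\ii\theta_a\rho_a}$. We use this notation from now on, but the algorithm never computes $\Gamma_a$ from scratch. It stores a term $ce_j$ \emph{at a time $a$}, as the multiple $\Gamma_a(ce_j)$ of a basis vector. Operations with $\rho_a$ act on terms stored at time $a$, where they are ordinary input operations. Moving a term to time $a\pm1$ has unit cost. A point is moved only across intervals on which it is being evaluated, so these moves are absorbed in the costs below.

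\paragraph{Scores.} For an interval $J$ of times, let $U_J$ be the ordered product of its gates and $W_J=U_J-I$. The halves of a dyadic interval $J$ are $J_1$ and $J_2$, in temporal order. Define
\[
w^{\{a\}}_j=(\rho_a)_{jj},\qquad w^J_j=\norm{W_Je_j}^2\quad(|J|\ge2),\qquad
p^J=\sum_{a\in J}w^{\{a\}},\qquad\lambda^J=\sum_{K\subseteq J}w^K,
\]
where $K$ ranges over dyadic intervals. The algorithm uses computed upper bounds $\bar w^K$ on the $w^K$, with $\bar w^{\{a\}}=w^{\{a\}}$, and their sums $\bar\lambda^J=\sum_{K\subseteq J}\bar w^K$.

\paragraph{One gate.} Write $W_a=f_a(\rho_a)\rho_a$, where $f_a(x)=(e^{\ii\theta_ax}-1)/x$ has modulus at most $1$. Let $B_1,B_2,\dots$ be Nystr\"om sketches of $\rho_a$ on independent samples of intensity $m(\rho_a)_{jj}$. Let $Z$ be an independent integer with $\Pr[Z\ge k]=\min\{1,m2^{-k}\}$. We estimate $f_a(\rho_a)$ by
\[
F_a=\sum_{k=0}^{Z}\frac{(\ii\theta_a)^{k+1}}{(k+1)!\,\Pr[Z\ge k]}\;B_k\cdots B_1 .
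\]

\paragraph{A run.} Fix a dyadic interval $J$ and an input vector $x$. Let $\mathcal R$ consist of $J$ and the second halves of all dyadic subintervals of $J$. For $K\in\mathcal R\setminus\{J\}$, let $K^-$ be the corresponding first half.

For each $K\in\mathcal R$ draw a sampling matrix $D_K$ of intensity $\mu^K=m\bar\lambda^K/|K|$. For each $a\in K$ let $B_{K,a}$ be a Nystr\"om sketch of $\rho_a$ on this same $D_K$. For $a\in J$, in increasing order, set
\begin{equation}\label{eq:run}
\delta_a=F_a\sum_{K\in\mathcal R,\ K\ni a}B_{K,a}\Delta_K,\qquad\text{where}\quad
\Delta_J=x,\quad\Delta_K=\sum_{b\in K^-}\delta_b\ \ (K\ne J).
\end{equation}
The \emph{main run} has $J=\{1,\dots,T\}$ and $x=\psi$, and returns $\widehat\psi=\psi+\sum_a\delta_a$.

A \emph{probe} of $J$ is a run with one change: $D_J=I$, and the thinning of $D_J$ at time $a$ is $\mathrm{diag}(\chi_{a,j}/q)$ with independent Bernoulli$(q)$ variables $\chi_{a,j}$. These are drawn when first needed and then stored. A probe uses only the scores of proper subintervals of $J$. It defines a random linear map $\widehat W_J:x\mapsto\sum_a\delta_a$.

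\paragraph{Computing the scores.} Before the main run we define $\bar w^J$, in order of increasing $|J|$. Put $\Lambda=3(\bar\lambda^{J_1}+\bar\lambda^{J_2})$. Draw a probe of $J$ and an independent sampling matrix $D$ of intensity $m\Lambda/|J|$. Let $g$ be $D^{1/2}$ times a standard complex Gaussian vector. Let $Y_j$ be the median of $|g^*\widehat W_Je_j|^2$ over $C(n+\log(T/\eta))$ independent repetitions. With a suitable absolute constant $C_1$, set
\begin{equation}\label{eq:score}
\bar w^J=\min\bigl\{2(\bar w^{J_1}+\bar w^{J_2}),\ C_1(Y+p^J+\vartheta\Lambda)\bigr\}.
\end{equation}
These functions are evaluated only at the indices where they are needed.

\medskip
The following is the upper bound of Theorem~\ref{th:inf1}.

\begin{theorem}[Simulation of circuits]\label{th:circ}
Let $U$ be a circuit of length $T$ and rank $r$, let $\psi$ be accessible, and put
\[
\mathcal T(\eta)=\frac{T^2}{\eta}\,\min\Bigl\{r,\sqrt{T/\eta}\Bigr\}.
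\]
Then $U\psi$ has a strong simulation to error $\epsilon$ in expected time $\tO(\mathcal T(\epsilon^2))$, and a weak simulation to error $\epsilon$ in expected time $\tO(\mathcal T(\epsilon))$.
\end{theorem}

The proof uses five lemmas. Lemma~\ref{lem:facts} collects properties of the exact scores. Lemmas~\ref{lem:gate} and~\ref{lem:run} bound the errors of a gate and of a run. Lemma~\ref{lem:scores} shows that the computed scores are accurate, and Lemma~\ref{lem:sampler} shows how to sample from them.

\begin{lemma}\label{lem:facts}
Let $J$ be dyadic.
\begin{enumerate}
\item[(a)] $\sum_j\lambda^J_j\le2(L+1)|J|$. If $|J|\ge2$, then $w^J\le2(w^{J_1}+w^{J_2})$.
\item[(b)] $\norm{W_{J'}e_j}^2\le L\lambda^J_j$ for every initial segment $J'$ of $J$.
\item[(c)] $|(W_J)_{ij}|^2\le4\lambda^J_i\lambda^J_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For consecutive intervals, $W_{K\cup K'}=U_{K'}W_K+W_{K'}$. So $\norm{W_Ke_j}$ and $\norm{W_K}_1$ are subadditive in $K$. For one gate, $\norm{W_ae_j}^2\le(\rho_a)_{jj}$ and $\norm{W_a}_1\le1$. Hence $\norm{W_K}_F^2\le\norm{W_K}\norm{W_K}_1\le2|K|$, and (a) follows. An initial segment is a disjoint union of at most $L$ dyadic intervals, which gives (b).

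Iterating the identity $W_J=W_{J_1}+W_{J_2}+W_{J_2}W_{J_1}$ yields
\[
W_J=\sum_{a\in J}W_a+\sum_{K\subseteq J,\ |K|\ge2}W_{K_2}W_{K_1}.
\]
Since $W_a=\rho_a^{1/2}f_a(\rho_a)\rho_a^{1/2}$, we have $|(W_a)_{ij}|^2\le w_i^{\{a\}}w_j^{\{a\}}$. Since $W_{K_2}$ is normal, its rows and columns have equal norms, so $|(W_{K_2}W_{K_1})_{ij}|^2\le w_i^{K_2}w_j^{K_1}$. By Cauchy--Schwarz, each of the two sums contributes at most $(\lambda_i^J\lambda_j^J)^{1/2}$ to the $(i,j)$ entry.
\end{proof}

\begin{lemma}\label{lem:gate}
For fixed $z$ we have $\E F_az=f_a(\rho_a)z$ and $\Var(F_az)\le C\norm z^2/m$. If $z=\rho_ay$, then $F_az=\rho_ay'$ with $\E\,y'^*\rho_ay'\le Cy^*\rho_ay$.
\end{lemma}

\begin{proof}
By \eqref{eq:var} and Lemma~\ref{lem:nys}, $\E B_k=\rho_a$ and $\Var(B_kz)\le2\norm z^2/m$. By induction, $B_k\cdots B_1z$ has mean $\rho_a^kz$, second moment at most $2^k\norm z^2$, and variance at most $2^{k+1}\norm z^2/m$. This gives the mean of $F_az$.

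The terms with $k\le\log_2m$ are always present, and their standard deviations sum to $O(\norm z/\sqrt m)$. A later term has root mean square norm at most $2^k\norm z/(k+1)!$, and these bounds sum to $O(\norm z/m)$.

Finally $qm\ge1$, so for $k\ge1$ Lemma~\ref{lem:nys} gives $B_k\cdots B_1z=\rho_ay_k$ with $\E\,y_k^*\rho_ay_k\le2^{k+1}\norm z^2$. Sum the series in the same way and use $\norm z^2\le y^*\rho_ay$.
\end{proof}

\begin{lemma}\label{lem:run}
Fix the computed scores, and suppose that $\bar w^K\ge w^K$ for all those used. Then the main run satisfies $\E\widehat\psi=U_T\cdots U_1\psi$ and $\Var\widehat\psi\le C\vartheta$. A probe satisfies
\[
\E\norm{\widehat W_Je_j-W_Je_j}^2\le C(\vartheta\lambda^J_j+p^J_j).
\]
\end{lemma}

\begin{proof}
Let $x=\psi$ or $x=e_j$, respectively. Let $v_a$ be the exact state obtained from $x$ by the gates of $J$ up to time $a$, and let $\widehat v_a=x+\sum_{b\le a}\delta_b$. The intervals $K^-$ with $K\ni a$ partition the times of $J$ before $a$. Hence $\sum_{K\ni a}\Delta_K=\widehat v_{a-1}$. Put
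\[
\nu_K=(D_K-I)\Delta_K,\qquad x_a=\widehat v_{a-1}+\sum_{K\ni a}\nu_K,\qquad\zeta_a=\sum_{K\ni a}(B_{K,a}-\rho_aD_K)\Delta_K .
\]
Then $\delta_a=F_a(\rho_ax_a+\zeta_a)=W_ax_a+\xi_a$, where
\[
\xi_a=f_a(\rho_a)\zeta_a+(F_a-f_a(\rho_a))(\rho_ax_a+\zeta_a).
\]
Thus $\widehat v_a=U_a\widehat v_{a-1}+W_a\sum_{K\ni a}\nu_K+\xi_a$. The same vector $\nu_K$ enters at every time of $K$, so its contributions telescope. With $c_K=\min\{a,\max K\}$,
\begin{equation}\label{eq:tel}
\widehat v_a-v_a=\sum_{b\le a}U_{(b,a]}\,\xi_b+\sum_{K:\ \min K\le a}U_{(c_K,a]}\,W_{[\min K,\,c_K]}\,\nu_K .
\end{equation}
Expose the randomness in temporal order. At time $b$, expose first the $D_K$ with $\min K=b$, then the $B_{K,b}$, and then $F_b$. The $\nu_K$ and $\xi_b$ are martingale differences, and their coefficients in \eqref{eq:tel} are deterministic. So $\E\widehat v_a=v_a$, and the variances add.

Let $\Theta=\max_a\Var\widehat v_a$, which is finite by induction on $a$. Put $S=4$ in the main run and $S=L\lambda^J_j$ in a probe. In both cases $\norm{v_a-x}^2\le S$, by Lemma~\ref{lem:facts}(b) for a probe, and $\sum_a\norm{\rho_ax}^2\le|J|S$. Put $\Sigma=8(S+\Theta)$. Then $\E\norm{\widehat v_a-x}^2\le\Sigma$, and $\E\norm{\Delta_K}^2\le\Sigma$ whenever $D_K$ is random. For these $K$, the choice of $\mu^K$ gives
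\begin{equation}\label{eq:key}
\sum_i\frac{p^K_i\,\E|(\Delta_K)_i|^2}{\mu_i^K}\le\sum_i\frac{\lambda^K_i\,\E|(\Delta_K)_i|^2}{\mu_i^K}\le\frac{|K|\,\Sigma}m .
\end{equation}
Also $\sum_{K\in\mathcal R}|K|\le LT$. We now bound the three sources of error.

By \eqref{eq:var}, Lemma~\ref{lem:facts}(b) and \eqref{eq:key}, the second sum in \eqref{eq:tel} has variance at most $L^2T\Sigma/m$.

By Lemma~\ref{lem:nys} and \eqref{eq:key}, the intervals with random $D_K$ contribute at most $LT\Sigma/m$ to $\sum_a\E\norm{\zeta_a}^2$. In a probe $\nu_J=0$, and $J$ contributes at most $\sum_aq^{-1}\E\norm{R_ae_j}^2\le p_j^J$, where $R_a$ is the residual in $B_{J,a}$.

By \eqref{eq:var} and \eqref{eq:key}, $\sum_{a\in K}\E\norm{\rho_a\nu_K}^2\le|K|\Sigma/m$. Split $x_a$ into $x$, $\widehat v_{a-1}-x$, and at most $L+1$ vectors $\nu_K$. This gives
\[
\sum_a\E\norm{\rho_ax_a}^2\le(L+3)\bigl(TS+T\Sigma+LT\Sigma/m\bigr)\le CLT\Sigma .
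\]
Lemma~\ref{lem:gate} shows that $\E\norm{\xi_a}^2\le C\,\E\norm{\zeta_a}^2+(C/m)\,\E\norm{\rho_ax_a}^2$.

Altogether $\Theta\le C(L^2T/m)(S+\Theta)$, with an extra term $Cp^J_j$ in a probe. For large $C_0$ the multiple of $\Theta$ on the right is absorbed, and both bounds follow.
\end{proof}

\begin{lemma}\label{lem:scores}
There is an absolute constant $C_2$ such that, with probability at least $1-\eta$,
\begin{equation}\label{eq:good}
w^J\le\bar w^J\le C_2\lambda^J\qquad\text{for all dyadic }J .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the scores of the proper subintervals of $J$, and assume \eqref{eq:good} for them. Lemma~\ref{lem:facts}(a) gives $\lambda^J\le\Lambda$. Each dyadic interval lies in at most $L$ proper dyadic subintervals of $J$, so $\Lambda\le3C_2L\lambda^J$. We drop the superscript $J$.

Fix $j$ and one repetition. The variable $\norm{D^{1/2}We_j}^2$ has mean $w_j$. By Lemma~\ref{lem:facts}(c), its variance is
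\[
\frac{|J|}m\sum_i\frac{|W_{ij}|^4}{\Lambda_i}\le4\vartheta\lambda_jw_j .
\]
So with probability at least $0.99$ it differs from $w_j$ by at most $20\sqrt{\vartheta\lambda_jw_j}\le w_j/2+200\vartheta\lambda_j$. By Lemma~\ref{lem:run} and the independence of $D$, with probability at least $0.99$,
\[
\norm{D^{1/2}(\widehat W-W)e_j}^2\le C(\vartheta\lambda_j+p_j).
\]
Given $D$ and the probe, $X=|g^*\widehat We_j|^2$ is exponential with mean $\norm{D^{1/2}\widehat We_j}^2$. It is within a factor $100$ of this mean with probability at least $0.98$. Hence, for an absolute constant $C_1\ge1$ and with probability at least $0.96$,
\[
w_j\le C_1(X+p_j+\vartheta\lambda_j),\qquad X\le C_1(w_j+p_j+\vartheta\lambda_j).
\]

By the Chernoff bound and a union bound, the median $Y_j$ satisfies both inequalities for all $2^n$ indices, except with probability $\eta/T$. In that case both arguments of the minimum in \eqref{eq:score} are at least $w$. Moreover $w+p\le\lambda$ and $\vartheta\le1$, so
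\[
\bar w\le(2C_1^2+C_1+3C_1C_2L\vartheta)\,\lambda .
\]
Take $C_2=2(2C_1^2+C_1)$, and take $C_0$ so large that $3C_1L\vartheta\le1/2$. Then $\bar w\le C_2\lambda$. There are fewer than $T$ intervals to treat.
\end{proof}

\begin{lemma}\label{lem:sampler}
Let functions $\omega^K\ge0$, for dyadic $K\subseteq J$, satisfy $\omega^K\le2(\omega^{K_1}+\omega^{K_2})$. Suppose each $\omega^{\{a\}}$ is a known multiple of the diagonal of $\rho_a$. Then a Poisson sample of intensity $\kappa\omega^J$ can be drawn by evaluating $\omega^K,\omega^{K_1},\omega^{K_2}$, for each $K$ with $|K|\ge2$, on a Poisson sample of intensity
\[
2\kappa\frac{|J|}{|K|}\,(\omega^{K_1}+\omega^{K_2}).
\]
Suppose such an evaluation costs $\tO(|K|d)$, and the functions of each level have total mass $\tO(|J|)$. Then the expected time is $\tO(\kappa|J|^2d+|J|)$.
\end{lemma}

\begin{proof}
Recursively draw independent samples of intensities $2\kappa\omega^{J_1}$ and $2\kappa\omega^{J_2}$. Keep each point $j$ of their union with probability $\omega^J_j/(2\omega^{J_1}_j+2\omega^{J_2}_j)$. The rate doubles at each level, so it is $\kappa|J|/|K|$ at $K$. In the cost at $K$ the factor $|K|$ cancels, and each level costs $\tO(\kappa|J|^2d)$.
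\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:circ}]
Conditionally on scores satisfying \eqref{eq:good}, Lemma~\ref{lem:run} shows that $\Gamma_T\widehat\psi$ has mean $U\psi$ and variance at most $\eta$. Correctness follows from Markov's inequality with $\eta=c\epsilon^2$, or from Lemma~\ref{lem:weak} with $\eta=c\epsilon$, for a small constant $c$. It remains to implement the algorithm in time $\tO(Tmd)=\tO(\mathcal T(\eta))$.

Call an execution \emph{regular} if \eqref{eq:good} holds, all cutoffs $Z$ are $\tO(1)$, the Poisson samples behind the sampling matrices have $\tO(m)$ points, and their thinnings have $\tO(d)$ points. By Lemmas~\ref{lem:facts}(a) and~\ref{lem:scores} and the Poisson and geometric tail bounds, this has probability $1-O(\eta)$. We first bound the expectation of the time multiplied by the indicator of regularity.

\emph{Sketches.} A landmark whose residual diagonal entry is zero does not change $\widetilde\rho$ and can be discarded. At most $\min\{r,1/q\}\le d$ landmarks remain. Incremental Cholesky factorization therefore takes time $O(d^2/q)=O(md)$. Given $x$ on the points of $D$, we can then write $Bx$ as a combination of $\tO(d)$ columns in time $\tO(md)$. Given $z$ with $\tO(m)$ nonzero entries, we can compute $B^*z=D\widetilde\rho z+D'Rz$ in the same time, and it is supported on the points of $D$.

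\emph{The main run.} Each $\delta_a$ has the form $\rho_ay_a$ with $\tO(d)$ nonzero entries in $y_a$. Evaluating $\Delta_K$ on the points of $D_K$ costs $\tO(m|K|d)$. So, once its samples are drawn, the run takes time $\tO(Tmd)$. One entry of its output costs $\tO(Td)$.

\emph{Probes.} We never run a probe forward. Instead we compute, for $a\in J$ in decreasing order,
\[
z_a=F_a^*\Bigl(g+\sum_{K\ne J,\ K^-\ni a}h_K\Bigr),\qquad h_K=\sum_{b\in K}B_{K,b}^*z_b .
\]
This is the adjoint of the triangular linear system \eqref{eq:run}. Therefore, for every $j$,
\[
g^*\widehat W_Je_j=\sum_{a\in J}z_a^*B_{J,a}e_j=\sum_{a\in J}\Bigl(z_a^*\widetilde\rho_ae_j+\frac{\chi_{a,j}}q\,z_a^*R_ae_j\Bigr).
\]
Each $h_K$ is supported on the points of $D_K$, so each $z_a$ has $\tO(m)$ nonzero entries. We find all the $z_a$, and write each $\widetilde\rho_az_a$ as a combination of at most $d$ columns, in time $\tO(m|J|d)$.

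After this, the $a$-th summand costs $\tO(d+m\chi_{a,j})$ at any index $j$. Recall that $qm=d$. Summing over all probes of subintervals of $J$, we see that the cost of evaluating $\bar w^J_j$ and $\bar\lambda^J_j$ is bounded by a random variable of mean $\tO(|J|d)$.

\emph{Drawing the samples.} By \eqref{eq:score}, the recursion of Lemma~\ref{lem:sampler} applies to $\omega=\bar w$. The evaluation costs are correlated with the scores. However, \eqref{eq:good} lets us replace each $\bar w^K$ in the intensities by the deterministic function $C_2\lambda^K$ before taking expectations, and this function has mass $\tO(|K|)$. So the time bound of the lemma holds. Apply it with $\kappa=m/|K|$ to all dyadic subintervals of $K$, and evaluate $\bar\lambda^K$ on the resulting points. This produces $D_K$ in time $\tO(m|K|d)$. The matrix $D$ used for $g$ is drawn in the same way. Each $J$ thus costs $\tO(m|J|d)$, and the sum over dyadic $J$ is $\tO(Tmd)$.

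\emph{Sampling the output.} Compute $\beta_a=y_a^*\rho_ay_a$, in time $\tO(d^2)$ for each $a$. In the main run $\Sigma=O(1)$. So Lemmas~\ref{lem:nys} and~\ref{lem:gate}, with \eqref{eq:key} and $qm\ge1$, give $\sum_a\E\beta_a=\tO(T)$. Put
\[
\omega_j^{\{a\}}=\beta_a(\rho_a)_{jj},\qquad\omega^K_j=\Bigl|\sum_{a\in K}(\delta_a)_j\Bigr|^2\quad(|K|\ge2).
\]
By \eqref{eq:cs}, these functions satisfy the inequality required in Lemma~\ref{lem:sampler}. For $|K|\ge2$, the expected mass of $\omega^K$ is at most $\Sigma$. Since $|\widehat\psi_j|^2\le2|\psi_j|^2+2\omega_j^{\{1,\dots,T\}}$, one further thinning gives the sample of Lemma~\ref{lem:weak}, in time $\tO(T^2d)$.

We have bounded the expected time on regular executions by a known quantity $\mathcal T_0=\tO(Tmd)$. Abort if the time exceeds $\mathcal T_0/\eta$. By Markov's inequality this changes the outcome with probability $O(\eta)$, and the unconditional expected time becomes $O(\mathcal T_0)$.
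\end{proof}

\section{Lower bounds}\label{sec:low}

Both bounds count expected input operations, with unlimited computation between them. The first holds even under the stronger access that is customary in dequantization.

\begin{theorem}[Lower bound for circuits]\label{th:lowcirc}
There is $\epsilon_0>0$ such that, for all large $T$ and all $r\ge1$, weak simulation of circuits of length $T$ and rank $r$ to error $\epsilon_0$ requires
\[
\Omega\bigl(T^2\min\{r,\sqrt T\}/\log T\bigr)
\]
operations. This holds in dimension $O(T)$, without classical gates, and even if every $\rho_a$ is also given by sampling and query access.
\end{theorem}

\begin{proof}
Let $M$ be the largest power of two not exceeding $T/4$. Let $d$ be the largest power of two not exceeding $\min\{\max\{1,r-1\},\sqrt M\}$.

\emph{The circuit.} Take $d$ \emph{anchor} indices $c$ and $M$ \emph{bulk} indices $i$, and divide the bulk into blocks of size $d$. Independently for $a=1,\dots,M$, choose uniform signs $\sigma_a(i)$ and colors $c_a(i)$, where $c_a$ is an independent uniform bijection from each block to the anchors. Put
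\[
u_{a,c}=\frac{e_c}{\sqrt{2d}}+\sum_{i:\ c_a(i)=c}\frac{\sigma_a(i)\,e_i}{\sqrt{2M}},\qquad\rho_a=\sum_cu_{a,c}u_{a,c}^* .
\]
Then $d\rho_a$ is a projector of rank $d$, and the diagonal of $\rho_a$ does not depend on the random choices.

Let $Z$ be diagonal, equal to $1$ on the anchors and $-1$ on the bulk. Let $\psi$ be uniform on the anchors. For a small constant $\kappa$, put $\theta=\kappa d/\sqrt M$ and apply $e^{\ii\theta\rho_a}e^{-\ii\theta Z\rho_aZ}$ for $a=1,\dots,M$. Then apply the Walsh--Hadamard matrix $\mathsf H$ to the bulk. It is a product of $M/2$ fixed rank-one reflections, each consisting of four gates of angle $\pi/4$. The circuit has $4M\le T$ gates.

\emph{Its output.} The $a$-th pair of gates equals $I+\ii A_a+O(\kappa^2/M)$, where $A_a=\theta(\rho_a-Z\rho_aZ)$. The $A_a$ are independent, have mean zero, and have norm at most $2\kappa/\sqrt M$. The state after $a$ pairs is
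\[
v_a=\psi+\ii\sum_{b\le a}A_bv_{b-1}+O(\kappa^2).
\]
The sum is a martingale, so $\E\norm{v_a-\psi}^2=O(\kappa^2)$. The martingale $\sum_bA_b(v_{b-1}-\psi)$ then has second moment $O(\kappa^4)$. Now $A_a\psi$ is supported on the bulk, with entries $\kappa\sigma_a(i)/M$. Hence $v_M=\psi+\ii\kappa g$ up to a root mean square error $O(\kappa^2)$, where $g_i=M^{-1}\sum_a\sigma_a(i)$.

Put $X_k=\sqrt M(\mathsf Hg)_k$. This is $1/M$ times a signed sum of all $M^2$ signs. The bulk outcome $k$ has probability $\kappa^2X_k^2/M$, with a total expected error $O(\kappa^3)$. Give this outcome the payoff $\mathbf 1\{|X_k|\ge1\}-1/2$, and give the anchors payoff zero. A standard normal $X$ has $\E[X^2\mathbf 1\{|X|\ge1\}]>0.8$. By the central limit theorem and $\E X_k^4\le3$, exact sampling has expected payoff at least $\kappa^2/4$ for small $\kappa$ and large $M$. A weak simulation to error $\epsilon_0=\kappa^2/5$ therefore has expected payoff at least $\kappa^2/20$.

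\emph{Queries reveal few signs.} First allow only entry queries, since the diagonals are known. We show that $Q$ expected queries can be answered while revealing only $O(Q/d)$ signs in expectation. For $d<16$, reveal the at most two signs involved in each query.

Let $d\ge16$, and give the anchor $c$ the color $c$ and the sign $1$. An entry of $\rho_a$ is determined by a comparison of two colors and, if they agree, by the two signs. Comparisons inside a block carry no information and can be ignored. Blocks are counted separately for each $a$. We reveal the color and sign of a pair $(a,i)$ as soon as one of the following occurs:
\begin{enumerate}
\item it takes part in a successful comparison;
\item it has taken part in $d/8$ comparisons;
\item $d/8$ members of its block have been revealed by the first two rules.
\end{enumerate}
The second rule accounts for at most $16Q/d$ pairs, and the third multiplies the total by at most $8$.

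For the first rule, consider a comparison of an unrevealed member $x$ of a block with an index of color $c$ outside it. Condition on the transcript and on all colors outside the block. The coloring of the block is then uniform among the bijections that respect the revealed colors and avoid one forbidden assignment for each failed comparison.

Call $c$ \emph{heavy} for the block if failed comparisons forbid it to at least $d/4$ members. In expectation, at most $8Q/d$ pairs of a block and a color ever become heavy. Each accounts for at most one revelation, since only one member has that color.

Suppose $c$ is not heavy, and take an allowed bijection with $x\mapsto c$. Exchange the colors of $x$ and another unrevealed member. At least $d-1-d/8-d/8-d/4\ge d/4$ choices give an allowed bijection, and each result determines the original. So the comparison succeeds with probability at most $4/d$. This proves the bound $O(Q/d)$.

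Now suppose $Q=o(M^2d/\log M)$. With probability $1-o(1)$, only $o(M^2/\log M)$ signs are revealed. The revealed part of each $X_k$ is a martingale with increments $\pm1/M$. By the maximal form of Azuma's inequality and a union bound, these parts are $o(1)$ simultaneously for all $k$, with probability $1-o(1)$. Given the transcript, the remaining signs are independent and uniform. For whichever $k$ the algorithm returns, $|X_k|\ge1$ then has conditional probability $\Pr[|X|\ge1]+o(1)<1/2$. The expected payoff is at most $o(1)$, a contradiction.

\emph{Sampling and query access.} If $d=1$, the moduli of all entries are fixed, so this access adds nothing. Otherwise add a qubit in the state $|+\rangle$, tensor the fixed gates' density matrices with $|+\rangle\langle+|$, and double $\theta$. Replace each $\rho\in\{\rho_a,Z\rho_aZ\}$ by
\[
\tfrac12\bigl(\rho\otimes|+\rangle\langle+|+uu^*\otimes|-\rangle\langle-|\bigr),\qquad u_j=\sqrt{\rho_{jj}} .
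\]
The evolution is unchanged, and the rank is $d+1\le r$. The entries are $(\rho_{ij}\pm u_iu_j)/4$, so the squared row norms $u_i^2(1+1/d)/8$ are known in advance. To sample within a row, propose $j$ with probability $u_j^2$ together with a uniform value of the extra qubit. Accept with probability $|\rho_{ij}\pm u_iu_j|^2/(4u_i^2u_j^2)$. A proposal is accepted with probability at least $1/4$. Every new operation is therefore simulated by $O(1)$ expected entry queries.
\end{proof}

The second bound encodes the bias of a coin in an eigenvalue, as does the quantum lower bound of~\cite{KLL17}.

\begin{theorem}[Lower bound for a PSD Hamiltonian]\label{th:lowpsd}
Let $\tau\ge32$ and $\epsilon\le1/10$. For accessible density matrices of rank at most two and dimension $\mathrm{poly}(\tau/\epsilon)$, estimating $e_1^*e^{\ii\tau\rho}e_1$ within $\epsilon$, with probability $9/10$, requires $\Omega(\tau^2/\epsilon^2)$ operations. Weak simulation of $e^{\ii\tau\rho}e_1$ to error $1/10$ requires $\Omega(\tau^2)$.
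\end{theorem}

\begin{proof}
Let $p_1=1/2$ and $p_j=1/(2N-2)$ for $j>1$. Let $z_1=1$, and let the other $z_j$ be independent bits of mean $2\alpha-1$. Put $\rho_{ij}=\sqrt{p_ip_j}\,\mathbf 1\{z_i=z_j\}$. The diagonal is fixed, and an entry depends on at most two bits. The eigenvalue $\sum_jp_jz_j$ has mean $\alpha$ and variance $O(1/N)$. For large $N=\mathrm{poly}(\tau/\epsilon)$, the amplitude is therefore, with probability $0.99$, within $\epsilon/10$ of
\[
a(\alpha)=1+\frac{e^{\ii\tau\alpha}-1}{2\alpha}.
\]

Choose $\alpha_0\in[0.6,0.8]$ with $\tau\alpha_0\in2\pi\mathbb Z$. Then
\[
a(\alpha_0)=1,\qquad|a(\alpha_0+10\epsilon/\tau)-1|\ge\sin(5\epsilon)>4\epsilon,\qquad|a(\alpha_0+\pi/\tau)|^2\le4/9 .
\]
So the two tasks distinguish, with constant advantage, coins whose means lie in $[0.2,0.8]$ and differ by $\delta=20\epsilon/\tau$ and $\delta=2\pi/\tau$, respectively. Each toss contributes relative entropy $O(\delta^2)$, so $\Omega(\delta^{-2})$ tosses are needed.
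\end{proof}

\section{Applications to density matrix simulation and search}\label{sec:app}

We first compare with sample-based simulation. We use the result that $O(t^2/\epsilon)$ copies of $\rho$ implement $e^{\ii\rho t}$ to diamond-norm error $\epsilon$, for $t\ge1$~\cite{LMR14,KLL17}.

\begin{corollary}[Classical sample-based Hamiltonian simulation]
For an accessible density matrix and $t\ge1$, the state $e^{\ii\rho t}\psi$ has a weak simulation to error $\epsilon$ in expected time $\tO(t^2/\epsilon)$. For circuits of length $T$ and unrestricted rank, at small constant error, $O(T^2)$ copies suffice quantumly, while the classical cost of weak simulation is $\widetilde\Theta(T^{5/2})$.
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{th:psd} with $\Tr H=1$. Implementing each gate to error $O(1/T)$ uses $O(T)$ copies per gate. The classical bounds are Theorems~\ref{th:circ} and~\ref{th:lowcirc}.
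\end{proof}

\begin{corollary}[Reflections give at most a quadratic speedup]
Consider $T$ gates acting on an accessible state. Suppose each is a classical gate or has the form $I+(e^{\ii\theta}-1)\varphi\varphi^*$ with $\varphi$ accessible. The output has a weak simulation to error $\epsilon$ in expected time $\tO(T^2/\epsilon)$.
\end{corollary}

\begin{proof}
The matrix $\varphi\varphi^*$ is accessible. Taking $|\theta|\le\pi$, the gate $e^{\ii\theta\varphi\varphi^*}$ is a product of four exponentials of angle at most $1$ in absolute value. Apply Theorem~\ref{th:circ} with $r=1$.
\end{proof}

\begin{corollary}[Perturbed diagonal Hamiltonians]
Let $H=H_0+\sum_{l=1}^kc_l\rho_l$ with $k$ constant. Suppose $H_0$ is real diagonal with readable entries, the $c_l$ are real, and the $\rho_l$ are accessible density matrices. Let $\tau\ge1$ be a known upper bound on $t(\norm{H_0}+\sum_l|c_l|)$. For fixed $\epsilon,\nu>0$, the state $e^{\ii Ht}\psi$ has strong and weak simulations to error $\epsilon$ in expected time $\tO(\tau^{5/2+\nu})$. If the ranks are bounded, the time is $\tO(\tau^{2+\nu})$.
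\end{corollary}

\begin{proof}
For fixed $p$ and $\epsilon$, the Suzuki formula of order $2p$ approximates $e^{\ii Ht}$ within $\epsilon/2$ by $O(\tau^{1+1/(2p)})$ exponentials of the individual terms~\cite{BACS07}. Each runs for a time $O(t/\tau)$. The exponentials of $H_0$ are classical gates, and each of the others splits into $O(1)$ gates of angle at most $1$ in absolute value. Choose $p$ large and apply Theorem~\ref{th:circ}.
\end{proof}

\end{document}
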